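# Estimation of quadratic regression functionals in designed experiments

Claude

*Autonomous unpublished manuscript*

We study weighted integrals of squared $\nu$th derivatives, $\nu\ge1$, of a regression function of $d$ variables when the statistician chooses the design. The errors are Gaussian with known variance and the weight is smooth. The function lies in a known Besov ball of bounded periodic functions, with smoothness $s$ measured in $L_p$. No deterministic or independently drawn design gives the rate $n^{-1/2}$ when $s<2\nu+d/4$. We show that dependent random designs remove the term $d/4$. For $p\ge2$ and every $d$, the minimax rate is $n^{-1/2}$ if $s>2\nu$ and $(n^{-1}\log^\gamma n)^{1-\nu/s}$ if $\nu<s<2\nu$. For $1\le p<2$ the same holds with an effective smoothness in place of $s$. The exponent $\gamma\in\{0,1,2\}$ is determined for every $p$, for both non-adaptive and sequential designs. Above the threshold we find the information bound over all sequential designs and attain it in two stages. On Hölder classes, the upper bounds and the information bound extend to all smooth integral functionals.

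*Keywords:* information bound; integrated squared derivative; minimax rate; randomized design; sequential design

## 1. Introduction

Suppose that a function $m$ on the torus $\mathbb T^d=[0,1)^d$ is observed through

$$Y_i=m(X_i)+\varepsilon_i,\qquad \varepsilon_i\ \text{i.i.d.}\ N(0,\sigma^2),\qquad i=1,\dots,n, \tag{1.1}$$

and that the points $X_i$ are at our disposal. For a given weight $w\ge0$ we wish to estimate

$$\theta_\nu(m)=\sum_{|\alpha|=\nu}\frac{\nu!}{\alpha!}\int[\partial^\alpha m(x)]^2w(x)\,dx,\qquad \nu=1,2,\dots. \tag{1.2}$$

For $d=1$ these are the functionals of Huang and Fan (1999). They determine optimal bandwidths and measure departure from a polynomial model. For larger $d$, functionals such as $\theta_1$ serve as sensitivity indices (Sobol' and Kucherenko 2009). We omit $\nu=0$, where two replicates at each random point give a root-$n$ estimator.

The theory of such functionals is organized around one threshold. Bickel and Ritov (1988) show for a density of smoothness $s$ that the rate $n^{-1/2}$ gives way to $n^{-4(s-\nu)/(4s+1)}$ at $s=2\nu+1/4$. Donoho and Nussbaum (1990) and Fan (1991) treat white noise. Birgé and Massart (1995) obtain the threshold $2\nu+d/4$ for general integral functionals of a density. Laurent (1996) constructs efficient estimators, and Cai and Low (2005) treat spatially inhomogeneous classes. In regression, Huang and Fan (1999) give a root-$n$ result for $s>2\nu+1/2$, compare this condition with $2\nu+1/4$, and conjecture an information bound. Close pairs in an i.i.d. design are known to help in the related problem of variance estimation (Robins *et al.* 2008; Shen *et al.* 2020; Aronow and Lopatto 2026).

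In all this work the sampling scheme is given. Regression differs from density estimation in that the scheme can often be chosen, so the smoothness needed and the information available should also be determined over all designs. For estimating a Hölder function itself, even sequential design leaves the minimax rate unchanged (Castro *et al.* 2005).

For (1.2) the answer is different. On Hölder classes and bounded Sobolev classes the threshold falls to $2\nu$, and the exponent below it rises to $(s-\nu)/s$. Neither depends on $d$, and both are reached by a design drawn before any response is seen. For example, let $\nu=1$, $s=3$ and $d=12$. Every deterministic or i.i.d. design has worst-case error at least of order $n^{-1/3}$, whereas ours has error $O(n^{-1/2})$.

The reason can be put in the terms of Huang and Fan. A conventional design spreads its observations over all $h^{-d}$ cells of width $h$, so for small $h$ the quadratic component of the noise dominates the linear one. On a Hölder class it is enough to visit about $nh^{2s}$ random cells and measure a finite difference in each to accuracy $h^s$. The quadratic component is then no larger in order than the linear one. On Sobolev and Besov classes the functional may be carried by a few large bumps of unknown height. Most of our work goes into finding the exact price of this possibility.

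Several ingredients have antecedents. Randomly placed finite differences go back at least to Morris (1991), and telescoping over resolutions is the multilevel Monte Carlo principle (Giles 2015). Dividing a budget among possible signal sizes is Levin's strategy (see Goldreich 2014). Early abandonment of unpromising sites, and its logarithmic advantage, appear in work on mixtures of coins by Jamieson *et al.* (2016) and Lee and Valiant (2021). Wang *et al.* (2022) estimate means, quantiles and maxima of a population of bandit arms. Maiti *et al.* (2026) estimate a Euclidean norm from linear measurements. The $L_1$ form of our information bound is related to the theorem of Elfving (1952) for linear models. We know of no earlier minimax theory for (1.2) in which the design is optimized.

Section 2 treats an auxiliary problem without derivatives, and Section 3 builds the estimators from it. Rates of convergence are in Section 4 and the information bound is in Section 5. Section 6 covers non-quadratic functionals. All proofs are in Section 7.

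## 2. Estimating a mean square by replication

Designs and estimators may use auxiliary randomness $U$, independent of the errors. A design is *sequential* if each $X_i$ is a function of $U$ and the earlier observations. It is *non-adaptive* if $(X_1,\dots,X_n)$ is a function of $U$ alone. For $1\le p\le\infty$ define $\gamma$ by the following table.

| | $p<2$ | $p=2$ | $p>2$ |
|---|---|---|---|
| sequential | 0 | 1 | 0 |
| non-adaptive | 1 | 2 | 0 |

Let $a$ be an unknown function on a known probability space. An observation at a site $x$ returns $a(x)$ plus an independent $N(0,1)$ error. Suppose that

$$\|a\|_\infty\le A,\qquad \|a\|_p\le\mu,\qquad 0<\mu\le A\le1. \tag{2.1}$$

Put $\rho^2=\mu^2$ if $p\ge2$ and $\rho^2=\mu^pA^{2-p}$ if $p<2$. Then $Q=\int a^2$ lies in $[0,\rho^2]$. Put $L=\log(e/\mu)$.

We construct an estimator of $Q$ from at most $n$ observations. If $p>4$, first replace $p$ by 4. Let $N=n/(C_0L^\gamma)$, where $C_0$ is a large constant. If $N\rho^2<1$, take no observations and set $\hat Q=0$.

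Otherwise let $j_0$ be the largest integer with $2^{j_0}A^2\le1$, and let $J$ be the smallest integer with $2^J\ge N^{1/2}/\rho$. Then $0\le j_0\le J$. For $j_0\le j\le J$ define

$$\eta_j=\min\{1,(2^j\mu^2)^{p/2}\},\quad b_j=1+\lceil\log(1/\eta_j)\rceil,\quad \omega_j=\frac{(2^{-j}\eta_j)^{1/2}}{\rho},\quad N_j=N2^{-j}\omega_j.$$

The $j$th *screen* at a site uses up to $b_j$ blocks of $2^j$ replicates. Its outcome is $G_j=1$ if, after every block, the cumulative mean exceeds $3\cdot2^{-j/2}$ in absolute value. Otherwise $G_j=0$. The non-adaptive design takes all the blocks, while the sequential design stops the screen at its first failure.

At a site of *type $j$*, run the screens $j_0,\dots,j$ on separate observations. Take two further independent means $\bar Y,\bar Y'$ of $2^j$ replicates each, and form

$$Z_j=\bar Y\bar Y'\,G_j\prod_{j_0\le i<j}(1-G_i). \tag{2.2}$$

Independently for each $j$, draw a Poisson$(N_j)$ number of independent random sites of type $j$. Let

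$$\tilde Q=\sum_{j=j_0}^J\frac1{N_j}\sum_{\text{sites of type }j}Z_j .$$

If this requires more than $n$ observations, stop and set $\hat Q=0$. In the non-adaptive case this is known in advance. Otherwise let $\hat Q$ be the point of $[0,\rho^2]$ nearest to $\tilde Q$.

**Lemma 2.1.** *There are constants $C_0$ and $C$, depending only on $p$, such that under (2.1), for both kinds of design and every real $n>0$,*

$$\{E(\hat Q-Q)^2\}^{1/2}\le C\min\{\rho^2,\ \rho(L^\gamma/n)^{1/2}\}.$$

## 3. Estimators

Let $\tau_i$ be translation by $h\in(0,1]$ in the $i$th coordinate. Write $\tau=(\tau_1,\dots,\tau_d)$ and $\Delta^\beta=\prod_i(\tau_i-1)^{\beta_i}$. We use the following standard facts about the Besov spaces $B^t_p=B^t_{p,\infty}(\mathbb T^d)$, $t>0$ (Triebel 1983; Runst and Sickel 1996). For non-integer $t$, $B^t_\infty$ is the Hölder space of order $t$.

* **(B1)** $\|\Delta^\beta m\|_p\le Ch^t\|m\|_{B^t_p}$ if $|\beta|>t$.
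* **(B2)** $B^t_p\subset B^{t-d/p}_\infty$ if $t>d/p$. If $t'<t$, then $B^t_p$ embeds compactly in $B^{t'}_p$ and in the Sobolev space $W^{t'}_p$.
* **(B3)** Let $\psi\in C_c^\infty((0,1)^d)$, and let $\psi_k=\psi((\cdot-x_k)/h)$ be supported in disjoint cubes of side $h$. Then $\|\sum a_k\psi_k\|_{B^t_p}\le Ch^{-t+d/p}\|a\|_{\ell_p}$.
* **(B4)** If $\Phi$ is $C^\infty$, the map $v\mapsto\Phi(\cdot,v(\cdot))$ sends bounded sets of vector-valued functions in $B^t_\infty$ to bounded sets in $B^t_\infty$.

Fix $s>\nu$ and put $q=\lfloor s\rfloor+1$. Let $\lambda(z)$ be the Taylor polynomial of $\log z$ of degree $3q$ at $z=1$. Define

$$P_\alpha(z)=\prod_i\lambda(z_i)^{\alpha_i},\qquad D_h^\alpha=h^{-|\alpha|}P_\alpha(\tau).$$

Let $\theta(h)$ be (1.2) with $D_h^\alpha$ in place of $\partial^\alpha$. Periodicity gives $\theta(1)=0$. If $m\in W_2^\nu$, Parseval's identity and dominated convergence give $D_h^\alpha m\to\partial^\alpha m$ in $L_2$ as $h\to0$. Hence

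$$\theta_\nu=\sum_{l\ge1}\{\theta(2^{-l})-\theta(2^{1-l})\}. \tag{3.1}$$

A *contrast* is a function $a(x)=\sum_{v\in V}c_v(x)m(x+hv)$, where $V\subset\mathbb Z^d$ is finite and the coefficients $c_v$ are known. We require that $V$ and the bound on the coefficients do not depend on $h$.

**Lemma 3.1.** *Let $w$ be $C^\infty$. There are signs $e_i$ and contrasts $a_{h,i}$, $i=1,\dots,I$, with $I$ independent of $h$, such that*

$$\theta(h)-\theta(2h)=h^{-2\nu}\sum_{i=1}^Ie_i\int a_{h,i}^2 . \tag{3.2}$$

*They satisfy $\|a_{h,i}\|_\infty\le C\|m\|_\infty$, and $\|a_{h,i}\|_p\le Ch^t\|m\|_{B^t_p}$ for $0<t\le s$ and $1\le p\le\infty$.*

One response at each point $x+hv$ gives an observation of the contrast with Gaussian error of known, bounded variance. After dividing by a large constant and adding independent Gaussian noise, we are in the setting of Section 2.

Given budgets $n_l$ with $\sum n_l\le n$, divide $n_l$ equally among the $I$ contrasts with $h=2^{-l}$. Estimate each mean square as in Section 2, with

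$$\mu=h^s,\qquad A=h^{(s-d/p)_+}. \tag{3.3}$$

A level with $n_l=0$ is estimated by zero. Substitution in (3.2) and (3.1) defines $\hat\theta_\nu$.

## 4. Rates of convergence

**Conditions A.**

*(A1) Model (1.1) holds with known $\sigma>0$, and $\nu\ge1$.*

*(A2) The weight $w$ is $C^\infty$ on $\mathbb T^d$, non-negative and not identically zero.*

*(A3) For known $s>0$, $p\in[1,\infty]$ and $M>0$, the regression function belongs to*

$$\mathcal F=\{m\text{ continuous}:\ \|m\|_{s,p}\equiv\|m\|_\infty+\|m\|_{B^s_p}\le M\}.$$

Put $\kappa=\min(d,sp)$ and define the *effective smoothness*

$$r=s-\kappa\Big(\frac1p-\frac12\Big)_+ .$$

Thus $r=s$ for $p\ge2$. The choice (3.3) gives $\rho=h^r$. The same interpolation, applied to differences of $m$, shows that $\mathcal F$ is bounded in $B^r_2$. In particular, $\theta_\nu$ is bounded on $\mathcal F$ when $r>\nu$.

For either kind of design, let

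$$\mathcal R_n=\inf_{\text{design},\ \hat\theta}\ \sup_{m\in\mathcal F}\{E_m(\hat\theta-\theta_\nu(m))^2\}^{1/2}.$$

**Theorem 4.1.** *Assume Conditions A and $r>\nu$. For both sequential and non-adaptive designs, with the corresponding $\gamma$,*

$$\mathcal R_n\asymp\begin{cases}\Big(\dfrac{\log^\gamma n}{n}\Big)^{1-\nu/r}&\text{if }\nu<r<2\nu,\\[2mm] n^{-1/2}&\text{if }r>2\nu.\end{cases}$$

*If $r=2\nu$, then $cn^{-1/2}(\log n)^{\gamma/2}\le\mathcal R_n\le Cn^{-1/2}(\log n)^{(\gamma+3)/2}$. The upper bounds are attained by $\hat\theta_\nu$ with suitable budgets $n_l$.*

Sequential choice therefore gains at most a logarithmic factor over the best non-adaptive design. Below the threshold it improves the rate exactly when $p\le2$. The polynomial gain comes from dependence among the design points, as the classical hypercube argument shows.

**Theorem 4.2.** *Assume Conditions A and $r>\nu$. Consider a non-adaptive design in which $X_1,\dots,X_n$ are independent. Their laws are arbitrary, may depend on $n$, and may be point masses. Then every estimator satisfies*

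$$\sup_{m\in\mathcal F}\{E_m(\hat\theta-\theta_\nu)^2\}^{1/2}\ge c\,n^{-4(s-\nu)/(4s+\min(d,4s))},$$

*where $c>0$ does not depend on the design. In particular, such designs cannot give the rate $n^{-1/2}$ if $s<2\nu+d/4$.*

On Sobolev balls, even the constants can be made independent of the dimension. Let $m_\xi$, $\xi\in2\pi\mathbb Z^d$, be the Fourier coefficients of $m$.

**Theorem 4.3.** *Assume (A1), $w\equiv1$ and $s>\nu$. Replace $\mathcal F$ by the class of continuous $m$ with $\|m\|_\infty\le M$ and $\sum|\xi|^{2s}|m_\xi|^2\le M^2$. Then the upper bounds of Theorem 4.1 for $p=2$ hold for all $n\ge2$ and $d\ge1$, with constants depending only on $s,\nu,M,\sigma$.*

**Remark 1.** The bound (B3) also holds in $B^t_{p,1}$. Theorems 4.1 and 4.2 are therefore unchanged if $B^s_p$ is replaced by a Besov space with another third index, or by $W^s_p$.

**Remark 2.** Periodicity does not affect these two theorems if $w$ is supported inside the open unit cube. Take a smooth cut-off $0\le\chi\le1$, supported in the open cube and equal to one near the support of $w$. Then $\chi m$ extends periodically and $\theta_\nu(\chi m)=\theta_\nu(m)$. An observation of $\chi m$ is obtained by adding noise to $\chi(X_i)Y_i$. Weights with jumps are not covered.

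## 5. The information bound and asymptotic normality

Let $r>2\nu$, so that $\mathcal F$ is bounded in $W_2^{2\nu}$. The $L_2$ gradient of $\theta_\nu$ is

$$\mathcal E(m)=2(-1)^\nu\sum_{|\alpha|=\nu}\frac{\nu!}{\alpha!}\,\partial^\alpha(w\,\partial^\alpha m).$$

For $d=1$ and the uniform design, the bound conjectured by Huang and Fan (1999) is $\sigma^2\|\mathcal E(m)\|_2^2$ in our normalization. When the design is free, the $L_2$ norm is replaced by the $L_1$ norm.

**Theorem 5.1.** *Assume Conditions A and $r>2\nu$.*

*(a) If $\|m_0\|_{s,p}<M$ and $\delta>0$, then every sequence of sequential designs and estimators satisfies*

$$\liminf_{n\to\infty}\ \sup_{m\in\mathcal F,\ \|m-m_0\|_{s,p}\le\delta}nE_m(\hat\theta-\theta_\nu)^2\ge\sigma^2\|\mathcal E(m_0)\|_1^2 .$$

*(b) There are two-stage designs and estimators $\check\theta_\nu$ such that*

$$\sqrt n(\check\theta_\nu-\theta_\nu)=\sigma\|\mathcal E(m)\|_1\,\zeta_n+R_n,$$

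*where $\zeta_n$ is exactly $N(0,1)$ and $\sup_{m\in\mathcal F}E_mR_n^2\to0$.*

*Consequently, for sequential designs, $n\mathcal R_n^2\to\sigma^2\sup_{m\in\mathcal F}\|\mathcal E(m)\|_1^2$.*

## 6. Smooth integral functionals

Write $Dm=(\partial^\alpha m)_{|\alpha|\le\nu}$. For a $C^\infty$ function $\Phi(x,u)$, periodic in $x$, let

$$T(m)=\int\Phi(x,Dm(x))\,dx .$$

Examples are the surface area $\int(1+|\nabla m|^2)^{1/2}$ and the functional $\int(\sum_i\partial_i^2m)^2w$, which enters the optimal bandwidth of the local linear smoother. With $\Phi_\alpha=\partial\Phi/\partial u_\alpha$, the gradient is now

$$\mathcal E(m)=\sum_{|\alpha|\le\nu}(-1)^{|\alpha|}\partial^\alpha[\Phi_\alpha(\cdot,Dm)].$$

**Theorem 6.1.** *Assume (A1) and (A3), with $p=\infty$ and $s>\nu$.*

*(a) If $s\ne2\nu$, some non-adaptive design and estimator of $T$ have root mean square error $O(n^{-\min(1/2,\,1-\nu/s)})$, uniformly on $\mathcal F$.*

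*(b) Let $s<2\nu$. Suppose that the Hessian of $\Phi$ in $(u_\alpha)_{|\alpha|=\nu}$ is definite at some point $(x_0,Dm_0(x_0))$ with $\|m_0\|_{s,\infty}<M$. Then no sequential design improves the rate in (a).*

*(c) If $s>2\nu$, Theorem 5.1 holds for $T$.*

For instance, the bandwidth functional above is root-$n$ estimable on Hölder classes with $s>4$ in every dimension.

## 7. Proofs

The constants $c,C>0$ may change from line to line.

**Proof of Lemma 2.1.** The error never exceeds $\rho^2$, so we may assume $N\rho^2\ge1$.

*Screens.* Fix a site, and put $y=2^ja^2$ and $g_j=P(G_j=1)$. We use the bound $P(|N(0,1)|\ge t)\le e^{-t^2/2}$. If $y\le1$, the check after block $i$ is passed with probability at most $e^{-2i}$. If $y\ge36$, it is failed with probability at most $e^{-iy/8}$. Hence

$$g_j\le e^{-2b_j}\le\eta_j^2\quad(y\le1),\qquad 1-g_j\le Ce^{-y/8}\quad(y\ge0). \tag{7.1}$$

*Bias.* At a fixed site, $\sum_jEZ_j=a^2\{1-\prod_j(1-g_j)\}$. Therefore

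$$|E\tilde Q-Q|\le C\sup_{t\ge0}te^{-2^Jt/8}\le C2^{-J}\le C\rho N^{-1/2}. \tag{7.2}$$

*Weights.* Put $t_j=2^j\mu^2$. Then $b_j\le C\{1+\log_+(1/t_j)\}\le CL$, and

$$\omega_j^2=\min(t_j^{-1},t_j^{p/2-1})\quad(p\ge2),\qquad \omega_j^2\le(2^jA^2)^{p/2-1}\quad(p<2).$$

For $0\le i\le4$, the sum $\sum_j\omega_jb_j^i$ is thus at most $C$ if $p>2$, at most $CL^{i+1}$ if $p=2$, and at most $CL^i$ if $p<2$. Let $c_j=b_j$ for the non-adaptive design and $c_j=1$ for the sequential design. In all six cases,

$$\sum_j\omega_jc_j^i\le CL^{\gamma i},\qquad 1\le i\le4. \tag{7.3}$$

*Variance.* At a fixed site, $EZ_j^2=4^{-j}(1+y)^2g_j\prod_{i<j}(1-g_i)$. If $y\le1$, this is at most $4^{1-j}\eta_j^2$. If $y>1$, then $j>j_0$, and (7.1) for screen $j-1$ bounds it by $C4^{-j}$.

Let $p_j$ be the measure of $\{2^ja^2>1\}$. Markov's inequality gives $p_j\le\eta_j$. By the variance formula for compound Poisson sums,

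$$\operatorname{var}\tilde Q\le\frac CN\sum_j\frac{2^{-j}(p_j+\eta_j^2)}{\omega_j}.$$

The $j$th summand is at most $2\rho^2\omega_j$. This bounds the sum by $C\rho^2$ when $p\ne2$. When $p=2$ it does the same for the terms with $t_j\ge1$. The remaining terms have $\omega_j=1$, and

$$\sum_j2^{-j}p_j\le2\int a^2,\qquad\sum_{t_j<1}2^{-j}\eta_j^2=\mu^2\sum_{t_j<1}t_j\le2\mu^2 .$$

Hence $\operatorname{var}\tilde Q\le C\rho^2/N$ in all cases.

*Budget.* The number of observations at a random site of type $j$ has $L_4$ norm at most $C2^jc_j$. In the non-adaptive case this follows from $b_i\le b_j+1+2(j-i)$ for $i\le j$. In the sequential case, the number of blocks used by screen $i$ has a geometric tail when $2^ia^2\le1$. Its fourth moment is thus at most $C+b_i^4\eta_i\le C$, and Minkowski's inequality applies.

The total number $\mathcal N$ of observations needed for $\tilde Q$ is compound Poisson. By (7.3), its $i$th cumulant, $1\le i\le4$, is at most

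$$C\sum_jN_j(2^jc_j)^i\le CN2^{(i-1)J}L^{\gamma i}.$$

Choose $C_0$ so that $E\mathcal N\le C_0NL^\gamma/2=n/2$. Since $2^J/N\le2(N\rho^2)^{-1/2}\le2$, Markov's inequality for the fourth central moment gives

$$P(\mathcal N>n)\le C\{(2^J/N)^2+(2^J/N)^3\}\le C/(N\rho^2).$$

This event adds at most $\rho^4P(\mathcal N>n)\le C\rho^2/N$ to the mean square error. Projection on $[0,\rho^2]$ does not increase the error. Together with (7.2), this proves the lemma. □

**Proof of Lemma 3.1.** Write $z^2=(z_1^2,\dots,z_d^2)$ and $P_\alpha^\pm(z)=P_\alpha(z)\pm2^{-|\alpha|}P_\alpha(z^2)$. Then $D_h^\alpha\pm D_{2h}^\alpha=h^{-|\alpha|}P_\alpha^\pm(\tau)$.

If $\lambda$ were replaced by the logarithm, $P_\alpha^-$ would vanish identically near $(1,\dots,1)$. So the polynomial $P_\alpha^-$ vanishes there to order at least $3q$. Consequently there are polynomials $R_{\alpha\beta\beta'}$, independent of $h$, with

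$$P_\alpha^-(\tau)=\sum_{|\beta|=2q,\ |\beta'|=q}\Delta^\beta\Delta^{\beta'}R_{\alpha\beta\beta'}(\tau). \tag{7.4}$$

Now

$$\theta(h)-\theta(2h)=h^{-2\nu}\sum_{|\alpha|=\nu}\frac{\nu!}{\alpha!}\int\{P_\alpha^-(\tau)m\}\{wP_\alpha^+(\tau)m\}.$$

Insert (7.4) and move $\Delta^\beta$ to the second factor. Its adjoint $(\Delta^\beta)^*$ is the same difference with step $-h$. We obtain $h^{-2\nu}$ times a fixed number of terms $\int ab$, where

$$a=\frac{\nu!}{\alpha!}\Delta^{\beta'}R_{\alpha\beta\beta'}(\tau)m,\qquad b=(\Delta^\beta)^*\{wP_\alpha^+(\tau)m\}.$$

Both are contrasts, which gives the supremum bound. The $L_p$ bound for $a$ follows from (B1).

Expand $b$ by the discrete Leibniz rule. Each term carries at least $q$ differences on $m$ or at least $q$ on $w$. In the first case (B1) applies. In the second, the $L_p$ norm is at most $Ch^q\|m\|_p$. Finally, write $ab=\{(a+b)/2\}^2-\{(a-b)/2\}^2$. □

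The lower bounds use a finite problem. There are $K$ unknown means $a_1,\dots,a_K$, and each of $n$ observations returns a chosen mean plus $N(0,1)$ noise. Let $P_0$ be the law of the data when $a=0$. Let $P_{\eta,A}$ be their law when the $a_k$ are independent, equal to $\pm A$ with probability $\eta/2$ each, and zero otherwise. Put

$$\rho^2=\eta A^2,\qquad \mathcal K(\eta,A)=\mathrm{KL}(P_0\,\|\,P_{\eta,A}).$$

Parts (a) and (b) of the next lemma are Gaussian counterparts of bounds for coins in Jamieson *et al.* (2016) and Lee and Valiant (2021).

**Lemma 7.1.** *There is an absolute constant $C$ with the following properties.*

*(a) Every sequential design has $\mathcal K(\eta,A)\le n\rho^2/2$.*

*(b) If $\eta\le1/4$, every non-adaptive design has $\mathcal K(\eta,A)\le Cn\rho^2/\log(1/\eta)$.*

*(c) Let $u\ge2$ and $\rho^2e^{2u}\le1$. For every sequential design there is $\eta\in[e^{-2u},e^{-u}]$ with $\mathcal K(\eta,\rho\eta^{-1/2})\le Cn\rho^2/u$. For a non-adaptive design, the bound improves to $Cn\rho^2/u^2$.*

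**Proof.** Expectations are under $P_0$. Let $T_k$ and $S_k$ be the number and the sum of the observations of $a_k$. Put

$$\Lambda_A(t,x)=\cosh(Ax)e^{-A^2t/2},\qquad\Lambda_k=\Lambda_A(T_k,S_k).$$

For any sequential design, $dP_{\eta,A}/dP_0=\prod_k(1-\eta+\eta\Lambda_k)$. As observations accrue, $\Lambda_k$ and $S_k^2-T_k$ are martingales. Thus $E\Lambda_k=1$ and $ES_k^2=ET_k$.

Since $\Lambda_k\ge e^{-A^2T_k/2}$, convexity gives $1-\eta+\eta\Lambda_k\ge e^{-\rho^2T_k/2}$. This proves (a).

From now on $\eta=e^{-v}\le1/4$. Let $\phi(z)=z-\log(1+z)$, so that

$$\mathcal K=\sum_kE\phi(\eta(\Lambda_k-1)). \tag{7.5}$$

We have $\phi(z)\le z^2$ for $z\ge-1/2$, and $\phi(z)\le z$ for $z\ge0$.

*Non-adaptive designs.* Condition on the design and put $y=A^2T_k$. The $k$th term of (7.5) is at most $\eta^2(\cosh y-1)\le\eta^2ye^y$. It is also at most $-\log(1-\eta)\le2\eta$. Use the first bound if $y\le v/2$ and the second otherwise. This gives

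$$\mathcal K\le n\rho^2e^{-v/2}+2e^{-v}\sum_kP(\rho^2e^vT_k>v/2). \tag{7.6}$$

By Markov's inequality the last term is at most $4n\rho^2/v$, which proves (b).

Next hold $\rho$ fixed and integrate (7.6) over $u\le v\le2u$. We have

$$\int_u^{2u}e^{-v}1\{e^{-v}<2\rho^2T_k/u\}\,dv\le2\rho^2T_k/u.$$

Hence $\int_u^{2u}\mathcal K\,dv\le Cn\rho^2/u$, which proves the non-adaptive part of (c).

*Sequential designs.* We first show that

$$E\int_0^1\Lambda_A(T_k,S_k)\,1\{\Lambda_A(T_k,S_k)>2\}\,\frac{dA}{A^3}\le CET_k. \tag{7.7}$$

Define

$$H(t,x)=\int_0^1\Big\{\Lambda_A(t,x)-1-\frac{A^2}2(x^2-t)\Big\}\frac{dA}{A^3}.$$

The expression in braces is bounded in absolute value by $CA^4(t+x^2)^2e^{A|x|}$. Since $T_k\le n$, Fubini's theorem applies and gives $EH(T_k,S_k)=0$.

Put $R=1+t+x^2$ and $W(t,x)=(x^2-t)\log R$. The part of $H$ from $A\le R^{-1/2}$ is at most $C(t+x^2)$ in absolute value. Integrating the two polynomial terms over the remaining range gives

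$$\int_{R^{-1/2}}^1\Lambda_A(t,x)\frac{dA}{A^3}\le H(t,x)+\tfrac14W(t,x)+C(t+x^2). \tag{7.8}$$

Direct differentiation shows that

$$(\partial_t+\tfrac12\partial_x^2)W=(x^2-t)\Big(\frac2R-\frac{2x^2}{R^2}\Big)+\frac{4x^2}R\le6 .$$

So each observation of $a_k$ increases $W$ by at most 6 in conditional mean, and $EW(T_k,S_k)\le6ET_k$. For $A\le R^{-1/2}$ we have $\Lambda_A\le\cosh1<2$. Taking expectations in (7.8) therefore proves (7.7).

Next, $E|\Lambda_k-1|=2E(1-\Lambda_k)_+\le A^2ET_k$. On the event $\Lambda_k\le\eta^{-1/2}$ we have $\phi(\eta(\Lambda_k-1))\le\eta^{3/2}|\Lambda_k-1|$. On its complement, $\Lambda_k>2$ and $\phi(\eta(\Lambda_k-1))\le\eta\Lambda_k$. Thus

$$\mathcal K\le n\rho^2e^{-v/2}+\rho^2A^{-2}\sum_kE\Lambda_k1\{\Lambda_k>2\}.$$

Integrate over $u\le v\le2u$, where $A^2=\rho^2e^v\le1$ and $dv=2\,dA/A$. By (7.7), $\int_u^{2u}\mathcal K\,dv\le Cn\rho^2$. This completes (c). □

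**Proof of Theorem 4.1.** *Upper bounds.* By Lemma 3.1 and (B2), the rescaled contrasts satisfy (2.1) with (3.3). Lemma 2.1 and Minkowski's inequality give

$$\{E(\hat\theta_\nu-\theta_\nu)^2\}^{1/2}\le C\sum_{l\ge1}\min\{2^{-2(r-\nu)l},\ 2^{(2\nu-r)l}(l^\gamma/n_l)^{1/2}\}. \tag{7.9}$$

If $r>2\nu$, take $n_l=n/(2l^2)$. The sum is then $O(n^{-1/2})$.

If $r\le2\nu$, choose $l_*\ge1$ with $2^{-2rl_*}\asymp n^{-1}\log^\gamma n$, and put $n_l=0$ for $l>l_*$. For $r<2\nu$, take $n_l=n/\{2(1+l_*-l)^2\}$ when $l\le l_*$. The sums over $l\le l_*$ and $l>l_*$ are then both $O(2^{-2(r-\nu)l_*})$, which is the stated rate. For $r=2\nu$, the choice $n_l=n/l_*$ for $l\le l_*$ gives the stated bound.

*Lower bounds.* Under any sequential design,

$$\mathrm{KL}(P_m\,\|\,P_{m'})\le n\|m-m'\|_\infty^2/(2\sigma^2). \tag{7.10}$$

Take a smooth $g$ with $\theta_\nu(g)>0$ and $\|g\|_{s,p}<M$. Le Cam's two-point method, applied to $g$ and $(1+n^{-1/2})g$, gives $\mathcal R_n\ge cn^{-1/2}$.

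For the other bound, fix a cube on which $w$ is bounded away from zero, and place in it $K\asymp h^{-d}$ disjoint cells of side $h$. Take $\psi\ne0$ as in (B3), with $|\psi|\le1$, and set $m_a=\sigma\sum_ka_k\psi_k$.

An observation at a point $x$ of cell $k$ can be simulated from $a_k+N(0,1)$: multiply by $\sigma\psi_k(x)$ and add independent noise of variance $\sigma^2\{1-\psi_k^2(x)\}$. Observations outside the cells are pure noise. The simulation preserves non-adaptivity, so Lemma 7.1 also bounds the divergences in the regression experiment.

Suppose that $K\eta\ge40$. By Chebyshev's inequality, the number of non-zero $a_k$ lies in $[K\eta/2,2K\eta]$ with prior probability at least $0.9$. On that event,

$$\theta_\nu(m_a)\ge ch^{-2\nu}\rho^2,\qquad\|m_a\|_{s,p}\le C(A+h^{-s}\eta^{1/p}A). \tag{7.11}$$

Set $\rho^2=c_0n^{-1}\log^\gamma n$, define $h$ by $\rho=c_1h^r$, and let $A=\rho\eta^{-1/2}$. Choose $\eta$ as follows.

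* If $p>2$, take $\eta=1$ and use Lemma 7.1(a).
* If $p=2$, take $u=c_2\log n$, with $c_2$ so small that $e^{2u}\le\min(K/40,\rho^{-1})$ for large $n$. Take $\eta$ from Lemma 7.1(c). Then $A^2\le\rho\to0$.
* If $p<2$, take $\eta=C_3h^\kappa$, with $C_3$ so large that $K\eta\ge40$. This is possible because $\kappa\le d$. Then $A=c_1C_3^{-1/2}h^{s-\kappa/p}$ and $\log(1/\eta)\asymp\log n$. Use Lemma 7.1(a) for sequential designs and Lemma 7.1(b) for non-adaptive ones.

In every case, for large $n$, the norm in (7.11) is at most $Cc_1$ and $\mathcal K\le Cc_0$. Choose $c_1$ and $c_0$ to make these bounds at most $M$ and $1/8$ respectively. By Pinsker's inequality, the total variation distance is then at most $1/4$.

Let $2t$ be the lower bound for $\theta_\nu$ in (7.11). Every estimator has

$$P_0(\hat\theta\ge t)+P_{\eta,A}(\hat\theta<t)\ge3/4.$$

Since $\theta_\nu(0)=0$ and the exceptional prior mass is at most $0.1$, it follows that $\sup_{\mathcal F}P_m(|\hat\theta-\theta_\nu|\ge t)\ge0.3$. Finally, $t\asymp(\rho^2)^{1-\nu/r}$. □

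**Proof of Theorem 4.2.** Use the same cells, with $h=n^{-2/(4s+\min(d,4s))}$. Let $T_k$ be the number of design points in cell $k$. At least $K/2$ cells have $ET_k\le2n/K$. On those cells let $a_k=\pm A$ with independent fair signs, where $A=c_1h^s$. Set $a_k=0$ elsewhere. For small $c_1$, we have $m_a\in\mathcal F$ and $\theta_\nu(m_a)\ge ch^{2(s-\nu)}$.

Given the design, the likelihood ratio of a selected cell in the finite problem has second moment $\cosh(A^2T_k)\le\exp(A^4T_k^2/2)$. Independence of the design points gives $ET_k^2\le ET_k+(ET_k)^2$. The Kullback–Leibler divergence of the mixture from $P_0$ is therefore at most

$$\tfrac12A^4\sum_{k\text{ selected}}ET_k^2\le\tfrac12A^4(n+2n^2/K)\le Cc_1^4 .$$

Conclude as in the preceding proof. □

**Proof of Theorem 4.3.** Take as sites the pairs $(x,z)$, with $x$ uniform and $z\sim N(0,I_d)$ independent of $x$. Use the single shift $\tau m(x)=m(x+hz)$, and put

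$$\theta(h)=E_z\int\{h^{-\nu}\lambda(\tau)^\nu m\}^2dx .$$

Since $|\lambda(e^{it})|\le C|t|$, Parseval's identity and dominated convergence show that, as $h\to0$,

$$\theta(h)\to\sum_\xi E(\xi\cdot z)^{2\nu}|m_\xi|^2=(2\nu-1)!!\,\theta_\nu .$$

The one-variable case of (7.4), applied for each fixed $z$, gives (3.2). Each contrast is now a Laurent polynomial in $\tau$, divisible by $(\tau-1)^q$, applied to $m$. These polynomials depend only on $s$ and $\nu$. So each contrast is bounded by $CM$, and its mean square is at most

$$C\sum_\xi|m_\xi|^2E|e^{ih\xi\cdot z}-1|^{2q}\le C\sum_\xi|m_\xi|^2E|h\xi\cdot z|^{2s}\le CM^2h^{2s}.$$

The initial term $\theta(1)$ is the mean square of a bounded contrast. Lemma 2.1 estimates it with error $O(n^{-1/2})$ from half of the budget. The other half gives (7.9), with $p=2$ and $A=1$. No constant involves $d$. □

**Proof of Theorem 5.1.** (a) Let $g$ be smooth with $\|g\|_\infty\le1$. For small $b$, the functions $m_0+tg$, $|t|\le b$, lie in the stated neighbourhood. Under any sequential design the log-likelihood is quadratic in $t$, and the Fisher information is $\sigma^{-2}E\sum_ig(X_i)^2\le n/\sigma^2$.

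Let $f$ be a smooth prior density on $[-b,b]$ that vanishes at the end points and has finite information $I(f)$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk below by

$$\Big\{\int\frac d{dt}\theta_\nu(m_0+tg)\,f(t)\,dt\Big\}^2\Big/\{n\sigma^{-2}+I(f)\}.$$

Multiply by $n$, let $n\to\infty$, and then let $b\to0$. The limit is $\sigma^2\{\int\mathcal E(m_0)g\}^2$. Its supremum over $g$ is $\sigma^2\|\mathcal E(m_0)\|_1^2$.

(b) Fix $t\in(2\nu,r)$ and $\epsilon\in(0,1/4)$. Unsubscripted constants below do not depend on $\epsilon$.

*First stage.* By compactness in (B2), there is $\delta>0$ such that $g\in\mathcal F-\mathcal F$ and $\|g\|_2\le2\delta$ imply $\|g\|_{B^t_2}\le\epsilon$. Choose a finite $\delta$-net of $\mathcal F$ in $L_2$, contained in $\mathcal F$. Take $n_0=\lceil\sqrt n\rceil$ observations at independent uniform points, and let $\tilde m$ be the least-squares element of the net.

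Compare a net element farther than $2\delta$ from $m$ with one within $\delta$. The difference of their empirical losses is an average of i.i.d. uniformly sub-Gaussian variables with mean at least $3\delta^2$. Hence, with $g=m-\tilde m$, the event $\Omega=\{\|g\|_{B^t_2}\le\epsilon\}$ satisfies

$$\sup_{\mathcal F}P_m(\Omega^c)\le C_\epsilon e^{-c_\epsilon\sqrt n}.$$

*Second stage.* Condition on $\tilde m$, put $\tilde{\mathcal E}=\mathcal E(\tilde m)$, and write

$$\theta_\nu(m)=\theta_\nu(\tilde m)+\int\tilde{\mathcal E}g+\theta_\nu(g). \tag{7.12}$$

We observe $g$ by subtracting $\tilde m$ from the responses.

Estimate $\theta_\nu(g)$ from $n_2=\lfloor\epsilon n\rfloor$ observations by the non-adaptive method of Section 3. Use $p=2$, $A=1$, $\mu=\epsilon h^t$ and the budgets $n_2/(2l^2)$. On $\Omega$, Lemmas 2.1 and 3.1 bound the conditional root mean square error by

$$C\sum_{l\ge1}2^{(2\nu-t)l}\,\epsilon\,l\{l+\log(1/\epsilon)\}\,n_2^{-1/2}\le C\epsilon^{1/2}\log(1/\epsilon)\,n^{-1/2}. \tag{7.13}$$

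Draw the remaining $n_1=n-n_0-n_2$ points independently from the density $|\tilde{\mathcal E}|/\|\tilde{\mathcal E}\|_1$, and let $e_i$ be the sign of $\tilde{\mathcal E}(X_i)$. If $\tilde{\mathcal E}=0$, use the uniform density and $e_i=1$. The middle term of (7.12) has the unbiased estimator

$$\|\tilde{\mathcal E}\|_1\,n_1^{-1}\sum_ie_i\{Y_i-\tilde m(X_i)\}.$$

Let $\check\theta_\nu$ be the sum of $\theta_\nu(\tilde m)$ and these two estimators.

The errors $\varepsilon_i$ contribute $\sigma\|\tilde{\mathcal E}\|_1n_1^{-1/2}\zeta_n$ to the last estimator, where $\zeta_n=\sigma^{-1}n_1^{-1/2}\sum e_i\varepsilon_i$ is standard normal. On $\Omega$, the rest of its error is centred and has variance at most

$$n_1^{-1}\|\tilde{\mathcal E}\|_1\int|\tilde{\mathcal E}|g^2\le n_1^{-1}\|\tilde{\mathcal E}\|_2^2\,\|g\|_\infty\|g\|_2\le C\epsilon/n .$$

Also $\|\tilde{\mathcal E}-\mathcal E(m)\|_1\le C\epsilon$ on $\Omega$, since $t>2\nu$.

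Off $\Omega$, the conditional second moment of $R_n$ is $O(n)$, because the estimator of $\theta_\nu(g)$ is bounded. Combining these bounds with (7.13), we find

$$\limsup_{n\to\infty}\ \sup_{\mathcal F}E_mR_n^2\le C\epsilon\log^2(1/\epsilon).$$

Letting $\epsilon=\epsilon_n\to0$ sufficiently slowly proves (b). The last assertion follows from (a), (b) and the continuity of $c\mapsto\|\mathcal E(cm)\|_1$ as $c\uparrow1$. □

**Proof of Theorem 6.1.** The values of $Dm$ are bounded on $\mathcal F$, so we may assume that $\Phi$ has compact support in $u$.

(a) Put $D_hm=(D_h^\alpha m)_{|\alpha|\le\nu}$ and $T_h=\int\Phi(x,D_hm)\,dx$. Then $T_h\to T$ as $h\to0$, and

$$T_h-T_{2h}=\sum_\alpha\int\Psi_\alpha\,(D_h^\alpha-D_{2h}^\alpha)m,\qquad\Psi_\alpha=\int_0^1\Phi_\alpha(\cdot,tD_hm+(1-t)D_{2h}m)\,dt .$$

Since $z-1$ divides $\lambda(z)$, the function $D_h^\alpha m$ is the convolution of $\partial^\alpha m$ with a measure whose total variation is bounded uniformly in $h$. By (B4), $\Psi_\alpha$ is therefore bounded in $B_\infty^{s-\nu}$, uniformly in $h$ and $m$.

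By (7.4), $T_h-T_{2h}$ is a sum of a fixed number of terms $h^{-2\nu}\int ab$, where

$$a=\Delta^{\beta'}R_{\alpha\beta\beta'}(\tau)m,\qquad b=h^{2\nu-|\alpha|}(\Delta^\beta)^*\Psi_\alpha .$$

By (B1), with $\mu=h^s$,

$$\|a\|_\infty+\|b\|_\infty\le C\mu,\qquad\mu\le h^\nu. \tag{7.14}$$

At a given $x$, both $a$ and $b$ are known functions of a vector $y_0$, of fixed length, of values $m(x+hv)$. As functions of this vector, $a$ is linear with bounded coefficients, while $|\nabla b|\le C$ and $|\nabla^2b|\le Ch^{-\nu}$ everywhere. Let $F$ be their product, and put $G(u)=\mu^{-2}F(y_0+\mu u)$. Then (7.14) gives

$$|G(u)|\le C(1+|u|^2),\qquad|\nabla^2G(u)|\le C(1+|u|). \tag{7.15}$$

We reduce the bias due to noise by antithetic differences (Blanchet and Glynn 2015; Giles 2015). At a uniform random site, let $\bar y_j$ be the mean of $2^j\lceil\mu^{-2}\rceil$ observations of $y_0$. For $j\ge1$, let $\bar y_j'$ and $\bar y_j''$ be the means of the two halves. Put

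$$Z_0=F(\bar y_0),\qquad Z_j=F(\bar y_j)-\tfrac12\{F(\bar y_j')+F(\bar y_j'')\}.$$

Taylor's formula and (7.15) show that

$$EZ_j^2\le C\mu^44^{-j},\qquad\Big|\sum_{j\le J}EZ_j-\int ab\Big|\le C\mu^22^{-J}.$$

For $N\ge1$ take $J=\lfloor\frac12\log_2N\rfloor$. Average $Z_j$ over $\lfloor N2^{-3j/2}\rfloor$ independent sites, and sum over $j\le J$. This uses at most $CN\mu^{-2}$ observations and has root mean square error at most $C\mu^2N^{-1/2}$. If the budget does not allow $N\ge1$, estimate by zero.

A budget $n_l$ thus gives error at most $C\min(\mu^2,\mu n_l^{-1/2})$ for $\int ab$. The initial term $T_1=\int\Phi(x,m(x),0)\,dx$ is treated in the same way with $\mu=1$, using half of the observations. We obtain (7.9) with $r=s$ and $\gamma=0$, plus a term $O(n^{-1/2})$. This proves (a).

(b) Let $h^s=n^{-1/2}$ and $g=c_1h^s\sum_k\psi_k$, where the cells fill a small fixed cube around $x_0$. For small $c_1$, $m_0\pm g\in\mathcal F$. We have

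$$T(m_0+g)+T(m_0-g)-2T(m_0)=\int_{-1}^1(1-|t|)\int\nabla_u^2\Phi(x,Dm_0+tDg)[Dg,Dg]\,dx\,dt .$$

Since $\|Dg\|_\infty\to0$, the block of order $\nu$ is uniformly definite on the cube for large $n$. It contributes at least $ch^{2(s-\nu)}$ in absolute value, and the other blocks contribute $O(h^{2(s-\nu)+1})$. So one of $T(m_0\pm g)$ differs from $T(m_0)$ by at least $cn^{-(1-\nu/s)}$. Apply the two-point method with (7.10).

(c) The proof of Theorem 5.1(a) applies without change. For the upper bound, fix $t\in(2\nu,s)$ and use the same pilot estimator. In (7.12), replace the last term by $\int\tilde\Phi(x,Dg)\,dx$, where

$$\tilde\Phi(x,u)=\Phi(x,D\tilde m+u)-\Phi(x,D\tilde m)-\nabla_u\Phi(x,D\tilde m)\cdot u .$$

Apply the construction in (a) to $\tilde\Phi$ and $g$. The resulting functions $\Psi_\alpha$ are bounded in $B_\infty^{s-\nu}$ by (B4), and they satisfy $\|\Psi_\alpha\|_\infty\le C\|Dg\|_\infty$. By compactness, we can choose the net so fine that $\|g\|_2\le2\delta$ implies

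$$\|g\|_{B^t_\infty}\le\epsilon\quad\text{and}\quad\|\Psi_\alpha\|_{B_\infty^{t-\nu}}\le\epsilon\ \text{ for all }h.$$

Let $\Omega$ now be the event $\|g\|_2\le2\delta$. On $\Omega$, (7.14) and (7.15) hold with $\mu=\epsilon h^t$. The initial term satisfies (7.15) with $\mu=\epsilon$, because $|\tilde\Phi|\le C|u|^2$ and $|\nabla_u^2\tilde\Phi|\le C$. The remainder is therefore estimated on $\Omega$ with root mean square error at most $C\epsilon n_2^{-1/2}$, which replaces (7.13).

Truncate this estimator to a fixed interval containing all possible values of the remainder. Finally, $\mathcal E$ is bounded in $L_\infty$ on $\mathcal F$, and $\|\mathcal E(\tilde m)-\mathcal E(m)\|_\infty\le C\epsilon$ on $\Omega$. The rest of the proof of Theorem 5.1(b) now applies. □
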